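# The Exact Cost of a Fixed Initial Value in One-Round Distributed Expectile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In distributed expectile regression, $K$ machines hold $n$ observations each, and the workers send the master their gradients at an initial value. For an arbitrary fixed initial value, Hu, Li and Wu obtained a variance that exceeds the pooled variance by a factor linear in $K$. We determine how much of this loss can be removed by any use of the master's data and the individual messages.

For i.i.d. data in fixed dimension, under moment and continuity conditions, we find the exact nonparametric local minimax variance for polynomially many machines, and an estimator that attains it. The variance is a staircase in $K$. For $n^{d-1}\ll K\ll n^d$, it is $1/n$ times the residual variance of the influence function after regression on polynomials of degree $d$ in the gradient. At the steps $K\asymp n^{d-1}$, the top degree receives an explicit ridge penalty.

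We also treat the intercept-only model with bounded responses, level $\tau\ne1/2$ and $K\le e^{c_0n}$. With $N=nK$ and an initial value within $r\in[N^{-1/2},1]$ of the truth, the minimax risk has order $N^{-1/2}+n^{-1/2}\min\{r,\log n/\log N\}$.

**INDEX TERMS** Expectile regression, surrogate loss, distributed statistical learning, efficiency bound, cumulants.

## I. INTRODUCTION

Large data sets are often stored on many machines, and moving data between them is expensive. The surrogate likelihood method of Jordan, Lee and Yang [3] therefore asks each worker for a single gradient vector. Hu, Li and Wu [1] adapted it to the expectile regression of Newey and Powell [2].

An unusual feature of [1] is that the initial value need not be consistent. Their algorithm starts at zero, and their Theorem 2 gives a normal limit for an arbitrary initial value. After scaling by the total sample size, the limiting variance contains a factor $\alpha(K,\tau)$ that grows linearly in $K$. This loss could be due to the surrogate loss, which only uses the average of the messages, or to the messages themselves.

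For fixed $K$, the question belongs to the theory of combining individual data with external summaries. W. Hu, Wang, Li and Miao [4] established the efficiency bound for a fixed number of summaries. Zhang et al. [5] observed that using summaries carelessly can be worse than ignoring them. These results exploit only the quantity that each summary estimates, which here is the mean of the gradient. When $K$ grows, the spread and shape of the messages also carry information.

Inference from sums has been studied without an accompanying individual sample. Meister [6] and Duval and Kappus [7] estimate densities from grouped data. Duval and Hoffmann [8] and Duval [9] describe the information lost when long increments of a compound Poisson process become nearly Gaussian. We take from that work the idea that long sums reveal their summands through successive cumulants. Lower bounds for distributed estimation such as [10], [11] restrict the number of bits and let the workers design their messages. Here the messages are prescribed, but are transmitted exactly.

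We show that the messages reveal one more order of moments of the gradient each time $K$ gains a factor $n$, and nothing further to first order. This gives the exact efficiency bound and an estimator attaining it (Theorems 1 and 2). The case of fixed $K$ recovers the bound of [4]. To our knowledge, the higher steps of the bound and the transitions between them are new. Under a mild condition on the initial value, the linear growth in $K$ is unavoidable for polynomially many machines, even with independent errors (Proposition 1). For the intercept-only model, Theorem 3 gives the minimax rate up to exponentially many machines. Its lower bound uses the duality between moment matching and polynomial approximation, as in [12], [13].

Section II sets up the model and Section III presents the estimator. Section IV states the results, Section V computes an example, and Section VI discusses their scope. The proofs are in the Appendix.

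## II. EXPECTILE REGRESSION FROM A FIXED INITIAL VALUE

Fix $\tau\in(0,1)$. Let $\phi_\tau(u)=|\tau-I(u<0)|u^2$, and write its derivative as
$$\psi(u)=w(u)u,\qquad w(u)=2|\tau-I(u<0)|.$$
The slopes of $\psi$ lie in $[2\tau_*,2]$, where $\tau_*=\min(\tau,1-\tau)$.

Each of $K\ge2$ machines stores $n$ observations. All $N=nK$ observations are independent copies of $(x,y)\sim P$, with $x\in\mathbb R^p$ and $p$ fixed. The target $\beta_0=\beta(P)$ solves $E[x\psi(y-x^T\beta)]=0$. We put $\varepsilon=y-x^T\beta_0$.

Machine 1 is the master, and $\mathbb E_n$ denotes the average over its sample. Given a nonrandom initial value $\beta^0$, define the negative gradient
$$g=x\psi(y-x^T\beta^0).$$
Worker $k$ sends the average $\bar g_k$ of $g$ over its sample. A *one-round estimator* is any possibly randomized function of the master's sample and $\bar g_2,\dots,\bar g_K$.

The estimator of [1] is one example. It solves
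$$\mathbb E_n[x\psi(y-x^T\beta)]-\bar g_1+K^{-1}\textstyle\sum_{k=1}^K\bar g_k=0.\tag{1}$$

We estimate $a^T\beta_0$ for a fixed $a\in\mathbb R^p$. The influence function of ordinary expectile regression for this target is
$$\xi=a^TH^{-1}x\psi(\varepsilon),\qquad H=E[w(\varepsilon)xx^T].$$

Let $\Gamma=\operatorname{Cov}(g)$ and $W=\Gamma^{-1/2}(g-Eg)$. Let $\mathcal P_d$ be the polynomials of degree at most $d$. Each $q\in\mathcal P_d$ can be written as
$$q(g)=\langle A_q,W^{\otimes d}\rangle+\text{terms of lower degree},$$
with a symmetric tensor $A_q$. Put $J_d(q)=d!\,|A_q|^2$, where $|\cdot|$ is the Euclidean norm of the entries. The efficiency bound will be
$$V_{d,\rho}=\min_{q\in\mathcal P_d}\Big\{E\big(\xi-q(g)\big)^2+\rho J_d(q)\Big\}.\tag{2}$$

## III. CUMULANT CALIBRATION ALGORITHM

The $j$th cumulant tensor of $\bar g_k$ is $n^{1-j}$ times that of $g$. The master can therefore estimate the moments of $g$ from the messages and use them as control variates.

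**Algorithm 1** (degree $d\ge1$).

1. Compute the master's expectile regression estimator $\hat\beta_1$, and the plug-in versions $\hat\xi$ and $\hat J_d$ from its sample.
2. Let $\hat q$ minimize $\mathbb E_n(\hat\xi-q(g))^2+\dfrac{n^{d-1}}{K-1}\hat J_d(q)$ over $\mathcal P_d$.
3. For $j\le d$, let $\hat\kappa_j$ be $n^{j-1}$ times the $j$th cumulant tensor of the empirical distribution of $\bar g_2,\dots,\bar g_K$. Convert these cumulants into moments. This defines a linear estimate $\hat Eq$ of $Eq(g)$ for each $q\in\mathcal P_d$.
4. Return $\hat\theta=a^T\hat\beta_1-\mathbb E_n\hat q(g)+\hat E\hat q$.

The communication is the same as for (1).

## IV. ASYMPTOTIC ANALYSIS

We use the following conditions.

**(A1)** All moments of $x$ and $y$ are finite, $E[xx^T]$ is positive definite, and $P(\varepsilon=0)=0$.

**(A2)** The law of $g$ has a nonzero absolutely continuous component.

**(A3)** For an integer $d\ge1$ and some $\rho\in[0,\infty)$, as $n\to\infty$,
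$$\frac{n^{d-1}}{K-1}\to\rho,\qquad \frac K{n^d}\to0.$$

Condition (A2) holds, for example, when $x=(1,z^T)^T$ and $(z,\varepsilon)$ has a density. Every polynomially bounded sequence $K$ has a subsequence satisfying (A3). Fixed $K$ corresponds to $d=1$ and $\rho=1/(K-1)$.

For a bounded function $h(x,y)$ with $Eh=0$, define local alternatives by $dP_{n,t}=(1+th/\sqrt n)\,dP$. The local minimax risk of a sequence of estimators $T_n$ is
$$\mathcal R(T)=\sup_h\,\sup_{M>0}\,\liminf_{n\to\infty}\,\sup_{|t|\le M}E_{n,t}\min\Big\{M,\;n\big(T_n-a^T\beta(P_{n,t})\big)^2\Big\}.$$

**Theorem 1 (Asymptotic normality).** Assume (A1)–(A3). For every such $h$ and every bounded sequence $t_n$, under $P_{n,t_n}$,
$$\sqrt n\big(\hat\theta-a^T\beta(P_{n,t_n})\big)\xrightarrow{d}N(0,V_{d,\rho}).$$
In particular, $\mathcal R(\hat\theta)=V_{d,\rho}$.

**Theorem 2 (Efficiency bound).** Under (A1)–(A3), every sequence of one-round estimators satisfies $\mathcal R(T)\ge V_{d,\rho}$.

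*Remark 1.* Throughout the range $n^{d-1}\ll K\ll n^d$, the bound equals $V_{d,0}$, so further machines bring no first-order gain. Linearizing (1) shows that it corresponds to the linear control variate $q(g)=(1-1/K)a^TH^{-1}(g-Eg)$. Its asymptotic variance, multiplied by $n$, is
$$K^{-1}E\xi^2+(1-K^{-1})\operatorname{Var}(\xi-a^TH^{-1}g).\tag{3}$$
This is the sandwich counterpart of the variance in [1, Theorem 2].

Theorem 2 allows all local perturbations of $P$. The next result shows that the obstruction persists in the linear model with independent errors.

**Proposition 1.** Assume (A1), (A2) and $\tau\ne1/2$. Suppose that the first coordinate of $x$ is 1, that $\varepsilon$ is independent of $x$ and has a density positive near zero, and that $P\{x^T(\beta_0-\beta^0)=0\}=0$.

(a) $V_{d,0}>0$ for every $d$ and every $a\neq0$.

(b) Let the target be the intercept and let $K=o(n^d)$ for some $d$. There is $v>0$ such that $\mathcal R(T)\ge v$ for all one-round estimators, even if $h$ is restricted to functions of $\varepsilon$. These perturbations preserve the linear expectile model with independent errors.

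The pooled estimator has variance of order $1/N$, so under these conditions a loss of order $K$ is necessary. We next let the degree grow and also track the quality of the initial value.

**Theorem 3 (Minimax rate).** Let $x\equiv1$, $\beta^0=0$ and $\tau\ne1/2$. Let $\mathcal Q_r$ be the laws of $y$ on $[-1,1]$ with $|\beta(P)|\le r$. There is $c_0>0$ such that, for $2\le K\le e^{c_0n}$ and $N^{-1/2}\le r\le1$,
$$\inf_T\sup_{P\in\mathcal Q_r}E|T-\beta(P)|\;\asymp\;\frac1{\sqrt N}+\frac1{\sqrt n}\min\Big\{r,\frac{\log n}{\log N}\Big\}.\tag{4}$$
The infimum is over one-round estimators, and all constants depend only on $\tau$.

*Remark 2.* In this setting, the pooled rate is attainable if and only if $Kr^2=O(1)$. The proof shows that (1) is rate optimal whenever $r=O(\log n/\log N)$, which includes all polynomial $K$. At $\tau=1/2$, one round recovers the pooled mean exactly, so the second term of (4) is caused by the asymmetry of the loss.

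*Remark 3.* The logarithmic gain in (4) does not extend uniformly to regression. Take $x=(1,z)^T$ and $\beta^0=0$. Give $(z,y)=(0,0),(1,0),(1,r)$ the probabilities $1/2-s$, $1/4+s$, $1/4$. The law of $g$ does not depend on $s$, while the slope equals $\tau r/\{1+4(1-\tau)s\}$. The master cannot reliably distinguish $s=0$ from $s=1/(10\sqrt n)$. The risk is thus at least of order $r/\sqrt n$ for every $K$.

## V. NUMERICAL ANALYSIS

The bound can be evaluated exactly in a simple case. Let $x\equiv1$, let $y$ be uniform on $[0,1]$, and take $\tau=0.9$ and $\beta^0=0$. Then $\beta_0=3/4$, $H^{-1}g=3y$, and
$$\xi=\tfrac13(y-\tfrac34)+\tfrac83(y-\tfrac34)_+,\qquad E\xi^2=\tfrac1{16}.$$
The squared coefficients of $\xi$ on the orthonormal Legendre polynomials of degrees 1, 2 and 3 are $3/64$, $45/4096$ and $63/16384$. Table 1 follows from (2) and (3).

**TABLE 1.** Asymptotic variance relative to using the master's data alone. The pooled estimator has relative variance $1/K$.

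| Machines | Surrogate estimator (1) | Optimum (Algorithm 1) |
|---|---|---|
| $K$ fixed | $7-6/K$ | $1/4+3/(4K)$ |
| $1\ll K\ll n$ | $7$ | $1/4$ |
| $K/n\to\lambda\in(0,\infty)$ | $7$ | $\frac{19}{256}+\frac{45}{256}\cdot\frac5{5+2\lambda}$ |
| $n\ll K\ll n^2$ | $7$ | $19/256$ |
| $n^2\ll K\ll n^3$ | $7$ | $13/1024$ |

In this example, one surrogate step from zero is worse than ignoring the workers. With the same messages, its variance can be divided by 28 when $1\ll K\ll n$, and by about 94 when $n\ll K\ll n^2$.

## VI. DISCUSSION

Theorem 2 of [1] can be improved substantially in its constant, and (2) gives the best possible constant under (A1)–(A3). Under the conditions of Proposition 1, its linear dependence on $K$ cannot be improved for polynomially many machines.

Our lower bounds concern one round of gradients at a nonrandom point. They do not cover further rounds, other messages such as local estimators, or an initial value computed from the master's sample as in [1, Remark 2]. Condition (A1) also excludes the $t(3)$ errors simulated in [1]. The exact constant for a data-dependent initial value remains open.

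## APPENDIX: PROOFS OF THE THEOREMS

Let $He_j(u)$ be the Hermite tensors, defined by
$$e^{z\cdot u-|z|^2/2}=\sum_{j\ge0}\langle He_j(u),z^{\otimes j}\rangle/j!.$$
For standard normal $U$ and symmetric $A$, we have $E\langle A,He_j(U)\rangle^2=j!\,|A|^2$.

By (A2), a nonzero polynomial in $g$ has positive $L^2$ norm. Hence (2) has a unique minimizer $q^*$. The population score is strongly monotone in $\beta$ and differentiable at $\beta_0$, which gives
$$\sqrt n\,a^T\{\beta(P_{n,t})-\beta_0\}\to tE[h\xi]\tag{5}$$
uniformly for bounded $t$.

### Proof of Theorem 1

Write $E'$ for expectation under $P_{n,t_n}$. We first show that, for each $q\in\mathcal P_d$,
$$\sqrt n\,\big(\hat Eq-E'q(g)\big)\xrightarrow{d}N\big(0,\rho J_d(q)\big).\tag{6}$$
Step 3 of the algorithm is affine equivariant, so we may standardize $g$ under $E'$. For $d=1$, (6) is the central limit theorem.

For $d\ge2$, we have $K\to\infty$. Let $F_n$ be the law of $U_k=\sqrt n\,\bar g_k$, and let $\hat F$ be the empirical law of $U_2,\dots,U_K$. If $c_j$ denotes the $j$th cumulant functional and $\kappa_j$ the $j$th cumulant of $g$, then
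$$\sqrt n(\hat\kappa_j-\kappa_j)=\Big(\frac{n^{j-1}}{K-1}\Big)^{1/2}\sqrt{K-1}\,\{c_j(\hat F)-c_j(F_n)\}.$$

All moments of $F_n$ converge to those of $N(0,I)$. By Lyapunov's theorem and the delta method, $\sqrt{K-1}\{c_j(\hat F)-c_j(F_n)\}$ is asymptotically normal. Its limiting covariance is that of the influence function of $c_j$ at $N(0,I)$. This influence function is $He_j(u)$, because contamination at $u$ changes the cumulant generating function at rate $e^{z\cdot u-|z|^2/2}-1$.

The prefactor tends to zero for $j<d$ and to $\sqrt\rho$ for $j=d$. A moment of order $j$ equals $\kappa_j$ plus a polynomial in lower cumulants. The left side of (6) is therefore $\sqrt n\langle A_q,\hat\kappa_d-\kappa_d\rangle+o_p(1)$, which proves (6).

Under $P$, the usual expansion $a^T(\hat\beta_1-\beta_0)=\mathbb E_n\xi+o_p(n^{-1/2})$ holds by [14, Theorem 5.21]. Indeed, $\hat\beta_1$ is consistent by convexity, the score is Lipschitz with envelope $2|x|^2$, and its mean is differentiable at $\beta_0$. The coefficients of the normal equations in Step 2 converge in probability, so $\hat q\to q^*$. Both statements involve only the master's sample, and so they hold under $P_{n,t_n}$ by contiguity.

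On every monomial, $\mathbb E_n-E'$ and $\hat E-E'$ are $O_p(n^{-1/2})$. Together with (5), this gives
$$\sqrt n\big(\hat\theta-a^T\beta(P_{n,t_n})\big)=\sqrt n(\mathbb E_n-E')(\xi-q^*(g))+\sqrt n(\hat E-E')q^*+o_p(1).$$
The two terms are independent, and their limiting variances add to $V_{d,\rho}$. ∎

### Two lemmas on sums

Write $\mathcal F$ for the Fourier transform of a measure.

**Lemma 1.** Let $G$ be a probability law on $\mathbb R^p$ with a bounded density, and let $\eta\in(0,1)$. There is $c>0$ such that every probability law $Q\ge\eta G$ satisfies
$$|\mathcal FQ(\omega)|\le e^{-c\min(|\omega|^2,1)}.$$
Moreover, for $n\ge4$ we can write $Q^{*n}=S+B$ with nonnegative measures such that $B$ has mass at most $ne^{-cn}$ and
$$|\mathcal FS(\omega)|\le n^2|\mathcal FG(\omega)|^2e^{-cn\min(|\omega|^2,1)}.$$

*Proof.* Since $G$ has a density, $|\mathcal FG(\omega)|\le1-c'\min(|\omega|^2,1)$ for some $c'>0$. The first claim follows from $|\mathcal FQ|\le1-\eta+\eta|\mathcal FG|$.

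Expand $\{\eta G+(Q-\eta G)\}^{*n}$, and let $S$ collect the terms with at least two factors $G$. The other terms have total mass at most $n(1-\eta)^{n-1}$. Since $\binom nj\le n^2\binom{n-2}{j-2}$,
$$|\mathcal FS|\le n^2|\mathcal FG|^2(1-\eta+\eta|\mathcal FG|)^{n-2}.\qquad∎$$

Note that $|\mathcal FG|^2$ is integrable, so $S$ has a density given by Fourier inversion.

**Lemma 2.** Assume (A1) and (A2). Let $m\ge1$, and let $h$ be bounded with $E[hq(g)]=0$ for all $q\in\mathcal P_{m-1}$. Put $\Theta=E[hW^{\otimes m}]$, and suppose that $(K-1)/n^{m-1}\to\lambda<\infty$. For each fixed $t$, the joint law of the messages under $P_{n,t}$ is within $o(1)$ in total variation of the corresponding law in a locally asymptotically normal (LAN) family with information $\lambda|\Theta|^2/m!$.

*Proof.* We use an Edgeworth expansion, following the classical method of [15]. Put $s=n^{-1/2}$ and $\ell=\log n$. Constants may depend on $t,h,m$ and $P$.

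Each message is equivalent to $U=s\sum_{i=1}^nW_i$. Its characteristic function is
$$f_t(\omega)=\{\chi(s\omega)+ts\chi_h(s\omega)\}^n,$$
where $\chi(\omega)=Ee^{i\omega\cdot W}$ and $\chi_h(\omega)=E[he^{i\omega\cdot W}]$. Both functions are smooth. The orthogonality of $h$ gives
$$\chi_h(\omega)=\langle\Theta,(i\omega)^{\otimes m}\rangle/m!+O(|\omega|^{m+1}).$$

Suppose first that $m\ge2$. Expand $\log f_t$ in $s$ by Taylor's theorem and exponentiate. Uniformly for $|\omega|\le\ell$,
$$f_t(\omega)=e^{-|\omega|^2/2}\Big\{1+\sum_{j=1}^{2m}s^j\Pi_{j,t}(i\omega)\Big\}+O(s^{2m+1}\ell^C).\tag{7}$$
The $\Pi_{j,t}$ are real polynomials without constant term. The parameter $t$ enters $\log f_t$ only through $s^{-2}\log\{1+ts\chi_h(s\omega)/\chi(s\omega)\}$. Hence $\Pi_{j,t}=\Pi_{j,0}$ for $j<m-1$, and
$$\Pi_{m-1,t}(i\omega)-\Pi_{m-1,0}(i\omega)=t\langle\Theta,(i\omega)^{\otimes m}\rangle/m!.\tag{8}$$

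For large $n$, $P_{n,t}\ge P/2$. By (A2), Lemma 1 applies to the law of $W$ under $P_{n,t}$, with fixed $G$ and $\eta$. The mass of $B$ and the integral of $|\mathcal FS(s\omega)|$ over $|\omega|>\ell$ are then smaller than every power of $s$.

Let $\gamma$ be the standard normal density, and let $e_t$ be the inverse Fourier transform of the main term of (7). It equals $\gamma$ times the expression in braces, with each monomial in $i\omega$ replaced by the corresponding Hermite polynomial. By Fourier inversion, the density of the rescaled measure $S$ differs from $e_t$ by $O(s^{2m+1}\ell^C)$ uniformly.

On the ball $|u|\le\ell$, we have $e_t/\gamma=1+O(s\ell^C)$, and the integral of $e_t$ over this ball is $1+o(s^{2m})$. Let $\tilde e_t$ be the normalized restriction of $e_t$ to the ball. Then the law of $U$ is within $o(s^{2m})$ of $\tilde e_t$ in total variation. Since $Ks^{2m}\to0$, we may replace all messages by independent draws from $\tilde e_t$.

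By (8), uniformly on the ball,
$$\zeta_t:=\tilde e_t/\tilde e_0-1=s^{m-1}\{tD+O(s\ell^C)\},\qquad D=\langle\Theta,He_m\rangle/m!.$$
Under $\tilde e_0$, we have $E\zeta_t=0$, $\sup|\zeta_t|\to0$ and $\operatorname{Var}D\to|\Theta|^2/m!$. Expanding the logarithm gives
$$\sum_{k=2}^K\log\{1+\zeta_t(U_k)\}=t\Delta_n-\frac{t^2}2\,\frac{\lambda|\Theta|^2}{m!}+o_p(1).$$
Here $\Delta_n=s^{m-1}\sum_k\{D(U_k)-ED\}$ converges to $N(0,\lambda|\Theta|^2/m!)$ by the Lindeberg theorem. This is the LAN property.

If $m=1$, then $K=\lambda+1$ for large $n$. In place of (7), we have $f_t(\omega)=e^{it\Theta\cdot\omega-|\omega|^2/2}+O(s\ell^C)$. The same inversion shows that each $U_k$ converges to $N(t\Theta,I)$ in total variation. The information is $\lambda|\Theta|^2$. ∎

### Proof of Theorem 2

We use the local asymptotic minimax theorem [16, Theorem 3.11.5]. Consider a LAN family with information $\mathcal I>0$ and a parameter satisfying $\sqrt n\{\theta_n(t)-\theta_n(0)\}\to tb$. For every bounded symmetric loss that is nondecreasing in the absolute error, the local minimax risk over finite sets of $t$ is at least the expected loss of $N(0,b^2/\mathcal I)$.

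The master's sample is LAN with information $Eh^2$ and is independent of the messages. The approximation in Lemma 2 changes bounded risks by $o(1)$. By (5), every nonzero $h$ as in Lemma 2 therefore yields
$$\mathcal R(T)\ge\frac{(E[h\xi])^2}{Eh^2+\lambda|E[hW^{\otimes m}]|^2/m!}.\tag{9}$$
The right side is continuous in $L^2(P)$. Bounded functions are dense in $L^2(P)$, and they remain dense in any closed subspace of finite codimension. Thus (9) holds for all nonzero $h\in L^2(P)$ orthogonal to $\{q(g):q\in\mathcal P_{m-1}\}$.

We may assume $V_{d,\rho}>0$. Take $h=\xi-q^*(g)$. The normal equations of (2) read
$$E[hq(g)]=\rho\,d!\,\langle A_{q^*},A_q\rangle\qquad(q\in\mathcal P_d).$$
In particular, $E[h\xi]=Eh^2+\rho J_d(q^*)=V_{d,\rho}$, so $h\neq0$.

If $\rho=0$, then $h$ is orthogonal to all polynomials of degree at most $d$. Apply (9) with $m=d+1$ and $\lambda=0$, which (A3) permits. The denominator is $Eh^2=V_{d,0}$.

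If $\rho>0$, then $h$ is orthogonal to all polynomials of degree less than $d$, and $E[hW^{\otimes d}]=\rho\,d!\,A_{q^*}$. Apply (9) with $m=d$ and $\lambda=1/\rho$. The denominator is $Eh^2+\rho J_d(q^*)=V_{d,\rho}$.

In both cases the ratio equals $V_{d,\rho}$. ∎

### Proof of Proposition 1

Put $\delta=\beta_0-\beta^0$, so that $g=x\psi(\varepsilon+x^T\delta)$.

(a) Suppose that $V_{d,0}=0$. By independence and continuity, some polynomial $q$ satisfies
$$a^TH^{-1}x\,\psi(e)=q\big(x\psi(e+x^T\delta)\big)$$
for almost every $x$ and all $e$ near zero. Choose such an $x$ with $a^TH^{-1}x\ne0$ and $x^T\delta\ne0$. The right side is differentiable at $e=0$ and the left side is not, a contradiction.

(b) For $q\in\mathcal P_d$, let $\bar q(e)=E\,q(x\psi(e+x^T\delta))$. By dominated convergence, $\bar q$ is continuous, and it is differentiable at zero. Thus $\psi(\varepsilon)$ lies outside the finite-dimensional space of the variables $\bar q(\varepsilon)$.

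Consequently, there is a bounded $h(\varepsilon)$ orthogonal to this space with $E[h\psi(\varepsilon)]\ne0$. By independence, $E[hq(g)]=0$ for all $q\in\mathcal P_d$. For the intercept,
$$E[h\xi]=E[h\psi(\varepsilon)]/Ew(\varepsilon)\ne0.$$
Now apply (9) with $m=d+1$ and $\lambda=0$. The perturbation changes only the error law, and the resulting change in its expectile is absorbed by the intercept. ∎

### Proof of Theorem 3

Constants depend only on $\tau$. Since $2\le K\le e^{c_0n}$, choosing $c_0$ small lets us assume that $n$ exceeds any given constant.

We use three classical facts [17].

- *Jackson's theorem.* A Lipschitz function on a fixed interval is uniformly within $C/d$ times its Lipschitz constant of a polynomial of degree $d$.
- *Bernstein's inequality.* On $(-1,1)$, every $q\in\mathcal P_d$ satisfies $|q'(v)|\le d\|q\|_\infty/\sqrt{1-v^2}$.
- *Coefficient bound.* If $d\ge1$ and $q\in\mathcal P_d$ is bounded by 1 on $[0,2]$, its absolute coefficients sum to at most $C^d$.

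**Upper bound.** Let $\Psi(b)=E\psi(y-b)$, and let $\Psi_I$ be its empirical version on a block $I$ of the master's sample. Take a center $b\in[-1,1]$ independent of this block, and an estimate $\tilde\Psi$ of $\Psi(b)$. Solve $\Psi_I(b^+)=\Psi_I(b)-\tilde\Psi$. Then
$$\Psi_I(b^+)-\Psi_I(\beta_0)=(\Psi_I-\Psi)(b)-(\Psi_I-\Psi)(\beta_0)+\Psi(b)-\tilde\Psi.$$
The slope bounds on $\psi$ give
$$E|b^+-\beta_0|\le C|I|^{-1/2}E|b-\beta_0|+CE|\tilde\Psi-\Psi(b)|.\tag{10}$$
Clipping $b^+$ to $[-1,1]$ preserves this bound.

With $b=0$, the whole master sample and the pooled average of $g$, this step is the estimator (1). Its risk is at most $C(r/\sqrt n+N^{-1/2})$. This proves the upper bound if $K<n^8$ or $r\le\log n/\log N$.

Otherwise, let $d=\lfloor\log K/(8\log n)\rfloor$. Then $1\le d\le n$ and $d\asymp\log N/\log n$. Define
$$u=\{\psi(y)+2\}/4\in[0,1],\qquad v=n(e^{u/n}-1)\in[0,2].$$
We can write $\psi(y-b)=F_b(v)$, where $F_b$ is bounded and Lipschitz on $[0,2]$, uniformly in $n$ and $|b|\le1$. Let $q_b$ be its best uniform approximation of degree $d$. Then $\|F_b-q_b\|_\infty\le C/d$, and
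$$q_b(v)=\sum_{j=0}^dc_j(b)e^{ju/n},\qquad\sum_j|c_j(b)|\le(Cn)^d.$$

The messages determine the worker averages $\bar u_k$. If $\mu_j=Ee^{ju/n}$, then $Ee^{j\bar u_k}=\mu_j^n$. We therefore set
$$\hat\mu_j=\Big\{\frac1{K-1}\sum_{k=2}^Ke^{j\bar u_k}\Big\}^{1/n}.$$
The $n$th root is 1-Lipschitz on $[1,\infty)$, so
$$E\max_{j\le d}|\hat\mu_j-\mu_j|\le(d+1)e^d/\sqrt{K-1}.$$

Let $\tilde\Psi$ be the average of $(F_b-q_b)(v)$ over $I$, plus $\sum_jc_j(b)\hat\mu_j$. If $|I|\ge n/4$, then
$$E|\tilde\Psi-\Psi(b)|\le\frac C{d\sqrt n}+\frac{(Cn)^d}{\sqrt K}\le\frac{C'}{d\sqrt n},$$
because $K\ge n^{8d}$ and $n$ is large. This bound allows $b$ to depend on the messages.

Starting at zero, apply (10) successively on three disjoint blocks of size at least $n/4$. The final risk is at most $Cn^{-3/2}+C/(d\sqrt n)$. Since $d\le n$, this has order $n^{-1/2}\log n/\log N$.

**Lower bound.** We use Le Cam's two-point inequality. If two parameter values are $\Delta$ apart and the laws of the observations are at total variation distance at most $1/2$, then the maximal risk is at least $\Delta/4$.

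For the term $N^{-1/2}$, compare the laws on $\{-1,1\}$ with $P(y=1)=1-\tau$ and $1-\tau+c/\sqrt N$. For small $c$, both lie in $\mathcal Q_r$, and the full samples are close in total variation. Their expectiles differ by order $N^{-1/2}$.

For the second term, put
$$d=\lceil6\log N/\log n\rceil,\qquad b=\tfrac14\tau_*\min(r,1/d).$$
We now use the coordinate $v=\psi(y)/(2\tau_*)$, for which $|v|\le1$ implies $|y|\le1$. Each message is equivalent to the sum of $n$ copies of $v$. Also,
$$\psi(y-b)=2\tau_*v-2(1-\tau)b-2(2\tau-1)b\,\Lambda(v),\qquad\Lambda=\min(y_+,b)/b.\tag{11}$$

The continuous function $\Lambda$ takes values in $[0,1]$, and rises from 0 to 1 within $[0,1/(4d)]$. Suppose that $q\in\mathcal P_d$ were uniformly closer than $1/4$ to $\Lambda$ on $[-1,1]$. Then $q$ would rise by more than $1/2$ within that short interval. But $\|q\|_\infty\le5/4$, so Bernstein's inequality gives $|q'|<2d$ there, a contradiction.

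By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ with total variation norm 1 that annihilates $\mathcal P_d$ and satisfies $\int\Lambda\,d\nu\ge1/4$. With $G$ uniform on $[-1,1]$, define two laws of $v$:
$$Q=\tfrac18|\nu|+\tfrac18G+\tfrac34\{\pi\delta_1+(1-\pi)\delta_{-1}\},\qquad Q'=Q+\frac\nu{8\sqrt n}.$$

We have $|\psi(y-b)-2\tau_*v|\le2b\le\tau_*/2$. The mean of $v$ under $Q$ is at least $5/8$ for $\pi=1$ and at most $-5/8$ for $\pi=0$. We can therefore choose $\pi$ so that the expectile under $Q$ is exactly $b$. By (11) and the slope bounds, the expectile $b'$ under $Q'$ satisfies
$$\frac{|2\tau-1|\,b}{32\sqrt n}\le|b'-b|\le\frac b{8\tau_*\sqrt n}.\tag{12}$$
In particular, both laws belong to $\mathcal Q_r$.

Since $\chi^2(Q'\|Q)\le1/(8n)$, the laws of the master's sample are at total variation distance at most $\frac12(e^{1/8}-1)^{1/2}<1/5$.

Both $Q$ and $Q'$ dominate $G/8$, and their first $d$ moments agree. For $|\omega|\le1$, Lemma 1 gives
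$$|(\mathcal FQ)^n-(\mathcal FQ')^n|\le ne^{-c(n-1)\omega^2}\frac{|\omega|^{d+1}}{(d+1)!}\le Cn^{1-d/2}.$$
The last step uses $z^{d+1}/(d+1)!\le e^z$ with $z=\sqrt n|\omega|$, so $C$ does not depend on $d$.

Let $S$ and $S'$ be the two smooth parts from Lemma 1. On $|\omega|\le1$, their transforms differ from $(\mathcal FQ)^n$ and $(\mathcal FQ')^n$ by at most $ne^{-cn}$. On $|\omega|>1$, the absolute values of their transforms integrate to at most $Cn^2e^{-cn}$. Both measures are supported on $[-n,n]$, so Fourier inversion yields
$$\operatorname{TV}(Q^{*n},Q'^{*n})\le Cn^{2-d/2}+Cn^3e^{-cn}.$$

Now $n^{-d/2}\le N^{-3}$. For $c_0\le c/2$, the total variation distance between the laws of all $K-1$ messages is therefore at most $C/n+Cn^3e^{-cn/2}$, which is below $1/4$ for large $n$. Le Cam's inequality and (12) give a risk of at least a constant times $n^{-1/2}\min(r,1/d)$. This completes the proof of (4). ∎

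## REFERENCES

[1] A. Hu, C. Li, and J. Wu, "Expectile regression on distributed large-scale data," *IEEE Access*, vol. 8, 2020.

[2] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, 1987.

[3] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[4] W. Hu, R. Wang, W. Li, and W. Miao, "Semiparametric efficient fusion of individual data and summary statistics," arXiv:2210.00200.

[5] H. Zhang, L. Deng, M. Schiffman, J. Qin, and K. Yu, "Generalized integration model for improved statistical inference by leveraging external summary data," *Biometrika*, vol. 107, 2020.

[6] A. Meister, "Optimal convergence rates for density estimation from grouped data," *Statist. Probab. Lett.*, vol. 77, 2007.

[7] C. Duval and J. Kappus, "Nonparametric adaptive estimation for grouped data," arXiv:1606.01117.

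[8] C. Duval and M. Hoffmann, "Statistical inference across time scales," arXiv:1106.1031.

[9] C. Duval, "When is it no longer possible to estimate a compound Poisson process?" *Electron. J. Statist.*, vol. 8, 2014.

[10] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782.

[11] S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," arXiv:1905.04634.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

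[15] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
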